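# Integer Programming in Fixed Dimension with a Sublinear Number of Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider integer programs in fixed dimension with $m$ constraints, where the objective and each constraint have encoding length at most $s$. We solve them with an expected number of $O(m+s\log\log s/\log^2 s)$ unit-cost arithmetic operations on numbers of length $O(s)$. The algorithm is randomized and never errs. A deterministic variant needs $O(m\log s+s/\log s)$ operations. For a fixed number of constraints, both bounds are below the linear bound of Eisenbrand's algorithm and of the Euclidean algorithm.

The proof shows that, after preprocessing, a layer of a threshold circuit can be evaluated with one subtraction and three remainders. It also shows that a deterministic bound of the form $O(s^{1-\varepsilon})$, for fixed dimension and a fixed number of constraints, holds if and only if planar lattice reduction has polynomial-time constructible circuits whose depth is of this form.

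## 1 Introduction

We study the number of arithmetic operations needed to solve

$$\max\{d^Tx \mid Ax\leqslant b,\ x\in\mathbb Z^n\}, \tag{1}$$

where $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $d\in\mathbb Z^n$ and the dimension $n$ is fixed. Let $s$ bound the encoding length of $d$ and of each constraint.

Lenstra [13] proved that the problem is polynomially solvable. Eisenbrand [6] solved it with $O(s)$ operations on numbers of length $O(s)$ for fixed $m$. With Clarkson's sampling [5], this gives an expected $O(m+s\log m)$ operations for general $m$. In the plane, $O(m+s)$ operations suffice [7]. The recent advances [16, 20] concern the dependence on $n$.

The greatest common divisor is the optimum of an integer program with two variables, so the Euclidean algorithm is the natural benchmark, and the algorithm of [6] meets it. We ask whether integer programming can be done faster than this. For the gcd alone, Bshouty [3] obtained $O(s/\log s)$ operations by table lookup. He also showed that this is tight if multiplication and division are by constants only. We know of no better published bound for the gcd on $O(s)$-bit numbers with general division, and of no published $o(s)$ bound for (1).

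**Theorem 1.** *In fixed dimension, the integer program (1) can be solved by a Las Vegas algorithm with an expected number of*
$$O\Big(m+\frac{s\log\log s}{\log^2 s}\Big)$$
*arithmetic operations on numbers of size $O(s)$. It can be solved deterministically with $O(m\log s+s/\log s)$ such operations.*

The same bounds, without the terms involving $m$, hold for LLL reduction in fixed dimension and for the extended gcd. All preprocessing is included. The theorem is about the unit-cost model of [6]. It does not improve the bit complexity, and its constants are very large.

One ingredient is a general fact about this model. It is known that division can simulate parallel computation on exponentially long numbers [2]. We need short numbers and constant overhead.

**Theorem 2.** *A threshold circuit of size $\sigma$ and depth $\tau\geqslant1$ can be preprocessed in time $\sigma^{O(1)}$ so that each evaluation takes $O(\tau)$ arithmetic operations on integers of size $\sigma^{O(1)}$. The input and the output string are each held in one integer, in binary.*

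Theorem 1 saves a polylogarithmic factor. We do not obtain a polynomial saving, but we determine what it would require.

**Theorem 3.** *The following statements are equivalent.*

*(a) There is an $\varepsilon>0$ such that, for all fixed $n$ and $m$, problem (1) can be solved deterministically with $O(s^{1-\varepsilon})$ arithmetic operations on numbers of size $O(s)$.*

*(b) This holds for $n=2$ and $m=4$.*

*(c) There is an $\varepsilon>0$ such that planar lattice bases of size $s$ can be LLL-reduced by Boolean circuits of fan-in two and depth $O(s^{1-\varepsilon})$ that can be constructed in time $s^{O(1)}$.*

To our knowledge (c) is open, as is the corresponding question for the gcd. A related equivalence in the parallel model, between planar integer programming and the Euclidean remainder sequence, is due to Shallcross, Pan and Lin-Kriz [18].

**Outline of the method.** From [6] we take two ideas: truncating the polytope by the objective until it is just wide enough, and reusing a reduced basis when the truncation changes. Following Lehmer [11], we work on a few leading digits at a time. This turns (1) into a sequence of short planar lattice problems whose determinant we are free to choose.

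We choose a product of many primes and process the primes in an order that depends on the input. A table of polynomial size would normally handle $O(\log s)$ bits per round, as in [3, 4]. Our table handles about $\log^2s/\log\log s$ bits, because each entry serves very many different sets of primes.

Smooth divisors were introduced into parallel gcd computation by Adleman and Kompella [1]. Sorenson [19] reached this rate per round for the gcd, by dividing small primes out of random combinations of the two inputs. That step does not produce the unimodular transformations with short columns that integer programming needs, and it works on numbers of full length. Section 2.2 supplies such transformations, and Theorem 2 executes each round in constant time.

### 1.1 Notation

Logarithms are to base 2, and the *size* of a number is its binary encoding length. The machine has integer registers and indirect addressing. Addition, subtraction, multiplication, division with remainder, comparison, memory access and drawing a random bit each count as one operation. Fractions are pairs of integers and are never brought to lowest terms. Constants may depend on $n$, and we may assume that $s$ is large.

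The *width* of a convex body $K$ along $c$ is $w_c(K)=\max_{x,x'\in K}c^T(x-x')$. Its minimum over $c\in\mathbb Z^n\setminus\{0\}$ is $w(K)$. By the flatness theorem (see [10]), there is an integer $f_n\geqslant1$ such that every convex body $K\subseteq\mathbb R^n$ with $w(K)>f_n$ contains an integer point. A linear program in fixed dimension takes $O(m)$ operations on numbers of size $O(s)$ [15].

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The Gram–Schmidt vectors of a basis $b_1,\dots,b_n$ are $b_1^*,\dots,b_n^*$. In an LLL-reduced basis, $\|b_j^*\|\leqslant\sqrt2\,\|b_{j+1}^*\|$, and $b_1$ is at most $2^{(n-1)/2}$ times as long as a shortest nonzero lattice vector [12]. The *primitive part* of a nonzero integer vector is the vector divided by the gcd of its entries.

A gate of a *threshold circuit* tests whether an integer linear combination of its input bits reaches a given threshold. The size of the circuit is the number of inputs and gates plus the sum of the absolute values of all weights and thresholds. We use the following known fact.

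(T) Comparison, iterated addition, iterated multiplication and division with remainder of integers have threshold circuits of constant depth that can be constructed in polynomial time [9].

Counting is a special case of iterated addition. Lookup in a table of polynomial size also takes constant depth.

## 2 Proof of Theorem 1

Put $\gamma=1/300$. The proof is organized around a weak form of Dirichlet's approximation problem.

**Problem 1 (planar approximation, PA).** Given integers $0\leqslant x<M$, find a basis of
$$\Lambda(x,M)=\{(q,r)\in\mathbb Z^2\mid qx\equiv r \pmod M\}$$
whose first vector has length at most $M^{1-\gamma}$.

There are three steps.

(Step 1) We reduce (1) to $O(s/k)$ instances of PA, all with the same modulus $M$ of about $k$ bits. Any such modulus will do.

(Step 2) For a suitable $M$, we solve PA by a threshold circuit of size $k^{O(1)}$ and depth $O(k\log\log k/\log^2k)$.

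(Step 3) We prove Theorem 2 and apply it with $k$ a small power of $s$.

### 2.1 Reduction to the Planar Approximation Problem

Throughout this section, $M$ is a given integer and $k=\log M$ satisfies $\log s\leqslant k\leqslant s$. Since $s$ is large, we have $3M^{-\gamma}\leqslant M^{-\gamma/2}$.

#### Basis reduction with long steps

Let $B=(b_1,\dots,b_n)$ be a lattice basis and put $\Delta_j=\|b_1^*\|\cdots\|b_j^*\|$. Let $\delta_j$ be the smallest determinant of a sublattice of rank $j$. The *excess* of $B$ is
$$E(B)=\sum_{j=1}^{n-1}\log(\Delta_j/\delta_j)\geqslant0 .$$
It is invariant under scaling. An integral lattice has $\delta_j\geqslant1$, so a rational basis of size $O(s)$ has excess $O(s)$.

A matrix $C$ with $\|C\|,\|C^{-1}\|\leqslant\lambda$ changes $j$-dimensional volumes by a factor of at most $\lambda^j$. Hence
$$E(CB)\leqslant E(B)+n^2\log\lambda. \tag{2}$$

We also have, for $\lambda\geqslant 1$,
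$$\|b_j^*\|\leqslant\lambda\|b_{j+1}^*\|\ \text{ for all } j\quad\Longrightarrow\quad E(B)\leqslant n^3\log\lambda. \tag{3}$$
To see this, bring a basis of a rank-$j$ sublattice into echelon form with respect to $B$. Its vectors then have their last nonzero coordinates at positions $i_1<\dots<i_j$. So its determinant is at least $\prod_l\|b_{i_l}^*\|\geqslant\lambda^{-nj}\Delta_j$, which proves (3). In particular, an LLL-reduced basis has excess $O(1)$.

To reduce $B$, first scale it to be integral. As long as some $j$ satisfies $\|b_j^*\|\geqslant M\|b_{j+1}^*\|$, perform the following *long step*.

Subtract an integer multiple of $b_j$ from $b_{j+1}$ so that the coefficient $\mu$ of $b_j^*$ in $b_{j+1}$ lies in $[0,1)$. Solve PA for $x=\lfloor M\mu\rfloor$, obtaining a basis $(q,r),(q',r')$. Put $p=(qx-r)/M$ and $p'=(q'x-r')/M$. The map $(q,p)\mapsto(q,qx-pM)$ is an isomorphism from $\mathbb Z^2$ to $\Lambda(x,M)$. Therefore the replacement
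$$(b_j,\ b_{j+1})\leftarrow(qb_{j+1}-pb_j,\ \ q'b_{j+1}-p'b_j)$$
is unimodular. Carry it out and size-reduce the basis.

When no long step applies, finish with the ordinary LLL algorithm.

**Analysis.** We have $|q\mu-p|\leqslant(|q|+|r|)/M\leqslant2M^{-\gamma}$. The new $j$-th Gram–Schmidt vector is $qb_{j+1}^*+(q\mu-p)b_j^*$, so its length is at most $3M^{-\gamma}\|b_j^*\|$. No $\Delta_i$ with $i\ne j$ changes. A long step thus lowers the excess by at least $\gamma k/2$, and it takes one call of PA and $O(1)$ operations.

After the last long step the excess is $O(k)$ by (3). Each LLL swap lowers it by a constant, so the final phase takes $O(k)$ operations.

The numbers $\Delta_j\geqslant1$ never increase, so all size-reduced bases that occur have size $O(s)$. The Gram–Schmidt data are recomputed from the current basis in $O(1)$ operations. We have proved the following.

**Lemma 1.** *A rational basis $B$ of size $O(s)$ can be LLL-reduced with $O(E(B)/k)$ calls of PA with modulus $M$ and $O(E(B)/k+k)$ further operations on numbers of size $O(s)$.*

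#### Truncating the polytope

If (1) is feasible, it has a feasible point of size $O(s)$. If its optimum is finite, it has an optimal point of size $O(s)$. A feasible integer program is unbounded exactly when its linear relaxation is unbounded [17, Chapters 16 and 17]. We can therefore add box constraints of size $O(s)$ and assume that $Ax\leqslant b$ defines a bounded set.

We recurse on $n$, the case $n=0$ being trivial. If $Ax\leqslant b$ has no real solution, we stop. Otherwise
$$P=\{x\mid Ax\leqslant b+\tfrac12\mathbf 1\}$$
is a full-dimensional polytope with the same integer points. We may assume $d\ne0$, since for $d=0$ any other objective serves. Let $x^*$ maximize $d^Tx$ over $P$, and put
$$K_i=\{x\in P\mid d^Tx\geqslant d^Tx^*-2^i\},\qquad i=0,\dots,I,$$
where $I=O(s)$ is large enough that $K_I=P$. For $i\leqslant j$, convexity gives $K_j-x^*\subseteq2^{j-i}(K_i-x^*)$. Thus every $K_i$ is full-dimensional, and
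$$w_c(K_i)\leqslant w_c(K_j)\leqslant2^{j-i}w_c(K_i)\qquad\text{for all }c\in\mathbb R^n. \tag{4}$$

With $2n$ linear programs we can find a matrix $G_i$ of size $O(s)$ such that
$$\|G_ic\|_\infty\leqslant w_c(K_i)\leqslant2^n\|G_ic\|_\infty\qquad\text{for all }c\in\mathbb R^n. \tag{5}$$
Its rows $g_1,\dots,g_n$ are chosen in turn. Take $h_j\ne0$ orthogonal to $g_1,\dots,g_{j-1}$. Let $g_j$ be the difference between a vertex of $K_i$ that maximizes $h_j^Tx$ and one that minimizes it. The $g_j$ are linearly independent, and the left inequality of (5) is clear. If $z=\sum_l\lambda_lg_l$ lies in $K_i-K_i$, then taking the inner product with $h_j$ gives $|\lambda_j|\leqslant1+\sum_{l>j}|\lambda_l|$. Hence $\sum_l|\lambda_l|<2^n$, which gives the right inequality.

To *probe* an index $i$, we use Lemma 1 to find a unimodular $U_i$ such that $G_iU_i$ is LLL-reduced. The reduction starts from $G_iU_j$, where $j$ is the index probed last, or from $G_i$ in the first probe. By (5), the first column $c_i$ of $U_i$ satisfies
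$$w_{c_i}(K_i)\leqslant\kappa\,w(K_i),\qquad\kappa=n4^n .$$
Call $i$ *narrow* if $w_{c_i}(K_i)\leqslant\kappa f_n$. Two linear programs decide this. If $i$ is not narrow, then $K_i$ contains an integer point by the flatness theorem. The index $0$ is narrow, because $w(K_0)\leqslant w_d(K_0)\leqslant1$.

We probe $0$ and $I$. If $I$ is narrow, put $i=I$ and $K=P$. Otherwise, bisection finds a narrow $i$ such that $i+1$ is not narrow, and we put $K=K_{i+1}$. In both cases $K$ contains all optimal solutions, and $w_{c_i}(K)\leqslant2\kappa f_n$ by (4).

Now change to the variables $z=U_i^Tx$. The first variable is $c_i^Tx$, which takes $O(1)$ integer values on $K$. For each of these values we fix that variable in the original constraints and recurse.

**Analysis.** By (4) and (5), the matrix $G_iG_j^{-1}$ and its inverse have norm $O(2^{|i-j|})$. By (2), a probe of $i$ that follows a probe of $j$ starts with excess $O(|i-j|+1)$. In a bisection, these quantities sum to $O(s)$ over the $O(\log s)$ probes.

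A reduced basis of the lattice generated by $G_i$ has size $O(s)$, and therefore so has $U_i$. Sizes thus do not accumulate from probe to probe, and the subproblems have constraints of size $O(s)$. Each power $2^i$ costs $O(\log s)$ operations. The recursion tree has $O(1)$ nodes. This gives the next lemma.

**Lemma 2.** *Problem (1) can be solved deterministically with $O(s/k)$ calls of PA with modulus $M$ and $O((m+k)\log s+s/k)$ further operations on numbers of size $O(s)$.*

### 2.2 A Shallow Circuit for the Planar Approximation Problem

Let $y$ be a sufficiently large integer and let $t$ be an integer with $3\leqslant t\leqslant\log y/\log\log y$. Put
$$u=18t,\qquad W=y^t,\qquad H=8(2y)^{u+1}/W .$$
Let $\mathcal P$ consist of the first $N$ primes in $(y,2y]$, where $N$ is the largest possible multiple of $4u$. By the prime number theorem, $N=\Theta(y/\log y)$, and so $\sum_{p\in\mathcal P}1/p\leqslant1/7$. Write $\Pi(D)$ for the product of a set $D$ of primes. Our modulus is $M=\Pi(\mathcal P)$, for which $\log M=\Theta(y)$.

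#### States and updates

A *state* consists of a set $S\subseteq\mathcal P$ and a nonzero row vector $a_p\in\mathbb F_p^2$ for each $p\in S$. The *hit set* of $v\in\mathbb Z^2$ is
$$h(v)=\{p\in S\mid a_pv\equiv0\pmod p\}.$$
For $D\subseteq S$, the vectors $v$ with $D\subseteq h(v)$ form a lattice $\Gamma_D$ of determinant $\Pi(D)$. We maintain a state and an integer matrix $B$ such that
$$\Lambda(x,M)=B\,\Gamma_S. \tag{6}$$
Initially $S=\mathcal P$, $a_p=(x,-1)$, and $B$ is the identity.

An *update* is specified by a basis $v,v'$ of $\mathbb Z^2$ and a set $D'\subseteq S\setminus D$, where $D=h(v)$. For $p\in D'$, the residue $a_pv$ is invertible. By Chinese remaindering there is thus an integer $0\leqslant\alpha<\Pi(D')$ with
$$a_p\big(\alpha v+\Pi(D)v'\big)\equiv0\pmod p\qquad\text{for all }p\in D'.$$
Consider the matrix with columns
$$T=\big(\ \Pi(D')\,v,\quad \alpha v+\Pi(D)\,v'\ \big). \tag{7}$$
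Both columns lie in $\Gamma_{D\cup D'}$, and $|\det T|=\Pi(D\cup D')$. So $T$ is a basis of this lattice.

The update removes $D\cup D'$ from $S$, replaces each remaining $a_p$ by $a_pT$, and replaces $B$ by $BT$. The new vectors $a_p$ are nonzero because $p\nmid\det T$, and (6) is preserved.

Suppose that $v,v'\in[-H,H]^2$ and $|D|=|D'|=u$. Since $t\geqslant3$ and $y$ is large,
$$\|T\|\leqslant5H(2y)^u=80\cdot2^{36t}\,y^{2u+1-t}\leqslant y^{-t/2}\,\Pi(D\cup D'). \tag{8}$$
The factor $y^{-t/2}$ is the progress made by such an update. It remains to find a suitable $v$ quickly.

#### The table

Call a state *exceptional* if some primitive vector $w$ with $\|w\|<W$ has $|h(w)|\geqslant\frac34|S|$. These states are treated separately below.

**Lemma 3.** *Consider a state with $|S|\geqslant N/2$ that is not exceptional. Let $v$ be a uniformly random integer point of $[-H,H]^2$. With probability at least $y^{-37}$, the vector $v$ is nonzero and its primitive part has a hit set of exactly $u$ primes.*

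*Proof.* Call a $u$-element set $D\subseteq S$ *good* if $\Gamma_D$ has no nonzero vector shorter than $W$. We first show that at least $2/15$ of these sets are good.

Draw the elements of $D$ at random, one after another, and condition on the set $D_0$ of the first $2t$. Take two vectors of $\Gamma_{D_0}$ shorter than $W$. Their determinant is divisible by $\Pi(D_0)$ and has absolute value less than $W^2<\Pi(D_0)$, so they are parallel.

If $\Gamma_{D_0}$ has no nonzero vector shorter than $W$, then $D$ is good. Otherwise, all such vectors have the form $\lambda w$. Here $w$ is a primitive vector that depends only on $D_0$, $\|w\|<W$, and $\lambda$ is an integer with $0<|\lambda|<y^t$. Such a $\lambda$ has fewer than $t$ prime factors in $\mathcal P$. So if $D$ is not good, at least $15t$ of the remaining $16t$ primes lie in $h(w)$.

Since the state is not exceptional, the expected number of remaining primes in $h(w)$ is at most
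$$16t\cdot\frac{3|S|/4}{|S|-2t}\leqslant13t .$$
By Markov's inequality, $D$ is good with probability at least $2/15$.

Now fix a good set $D$, and let $\Gamma\subseteq\Gamma_D$ be a sublattice of determinant $\Delta\leqslant(2y)^{u+1}$. A Gauss-reduced basis of $\Gamma$ satisfies $W\leqslant\|b_1\|\leqslant\|b_2\|$ and $\|b_1\|\|b_2\|\leqslant2\Delta$. Hence $\|b_2\|\leqslant H/4$, and the centered fundamental parallelogram lies in the disk of radius $H/4$. Its translates by the points of $\Gamma\cap[-H,H]^2$ cover a square of side $3H/2$ and are contained in a square of side $5H/2$. Therefore
$$2H^2/\Delta\leqslant\big|\Gamma\cap[-H,H]^2\big|\leqslant7H^2/\Delta. \tag{9}$$

For each $p\in S$, delete from $\Gamma_D$ one sublattice of index $p$. For $p\notin D$ this is $\Gamma_{D\cup\{p\}}$, and for $p\in D$ it is $\Gamma_D\cap p\mathbb Z^2$. By (9), the number of points left in $[-H,H]^2$ is at least
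$$\frac{H^2}{\Pi(D)}\Big(2-7\sum_{p\in S}\frac1p\Big)\geqslant\frac{H^2}{(2y)^u}.$$
Each of these points is nonzero, has hit set exactly $D$, and is divisible by no prime of $D$. Its primitive part therefore has hit set $D$ as well.

Different sets $D$ give disjoint sets of points. The probability in the lemma is thus at least
$$\frac2{15}\binom{|S|}{u}\frac{H^2}{(2y)^u(2H+1)^2}\geqslant\frac1{70}\Big(\frac N{4uy}\Big)^u .$$
For large $y$ we have $4uy/N=O(t\log y)\leqslant\log^2y$. Also $(\log y)^{2u}\leqslant y^{36}$ by the upper bound on $t$. The lemma follows. □

A *table* is a list of primitive vectors $v\in[-H,H]^2$. Each is stored with a vector $v'\in[-H,H]^2$ that completes it to a basis of $\mathbb Z^2$, found by the extended Euclidean algorithm. The table is *complete* if it has an entry with $|h(v)|=u$ for every non-exceptional state with $|S|\geqslant N/2$.

Draw $y^{39}$ independent points as in Lemma 3, and list the primitive parts of the nonzero ones. There are at most $(4y^2)^N=2^{O(y)}$ states. This table therefore fails to be complete with probability at most $2^{O(y)}e^{-y^2}\leqslant1/2$.

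For $t=3$ no randomness is needed. In that case $H=y^{O(1)}$, and the list of all primitive vectors in $[-H,H]^2$ is complete by Lemma 3.

#### The algorithm

**Algorithm 1: Planar approximation**

*Input:* An integer $0\leqslant x<M$.

1. Set up the initial state and let $B$ be the identity.
2. Repeat $R=N/(4u)$ times: look for the first table entry $(v,v')$ with $|h(v)|=u$. If there is one, perform the update in which $D'$ consists of the $u$ smallest primes of $S\setminus h(v)$. Otherwise do nothing.
3. Split $S$ into blocks of $u$ primes. For each block $D$, compute a shortest nonzero vector of $\Gamma_D$, its primitive part $w$, and a basis $w,w'$ of $\mathbb Z^2$.
4. For each of these bases separately, perform the update with $D'=S\setminus h(w)$. Among the resulting matrices $B$, return one whose first column is shortest.

**Analysis.** Assume that the table is complete. Throughout step 2, $|S|$ is a multiple of $u$ and at least $N/2$. Each update in step 4 empties $S$, so by (6) it produces a basis of $\Lambda(x,M)$.

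Suppose that step 2 performed $\rho$ updates. By (8), we then have $\|B\|\leqslant y^{-\rho t/2}M/\Pi(S)$. By (7), the basis obtained from $w$ in step 4 has a first column of length at most
$$M\,y^{-\rho t/2}\,\frac{\|w\|}{\Pi(h(w))}. \tag{10}$$
We distinguish two cases, using $y^N\leqslant M\leqslant y^{2N}$ in both.

*Case $\rho=R$.* Here $\rho t/2=N/144$, and every block gives $\|w\|\leqslant(2y)^u=M^{o(1)}$. So (10) is at most $M^{1-1/288+o(1)}\leqslant M^{1-\gamma}$.

*Case $\rho<R$.* Some round found no entry, and the state did not change afterwards. By completeness, this state is exceptional. Let $w_0$ be a vector as in the definition.

Some block $D$ has at least $3u/4$ of its primes in $h(w_0)$. The vector $\Pi(D\setminus h(w_0))\,w_0$ lies in $\Gamma_D$, and its length is less than $(2y)^{u/4}y^t\leqslant y^{u/2}$. Its determinant with a shortest vector of $\Gamma_D$ is a multiple of $\Pi(D)>y^u$ and has absolute value less than $y^u$. The two vectors are thus parallel, and step 3 finds $w=\pm w_0$. (This is the usual decoding argument for Chinese remainder codes [8].) For this $w$, the bound (10) is at most $My^{t-3N/8}\leqslant M^{1-\gamma}$.

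So Algorithm 1 solves PA for every $x$. We now implement it as a threshold circuit, with the table built in. All numbers have $O(y)$ bits, and $S$ is stored as a bit vector.

A round of step 2 tests all pairs of a table entry and a prime in parallel. It then counts the hits of each entry, selects the first entry with $u$ hits, and selects $D'$ by counting. Finally it forms $\Pi(D)$, $\Pi(D')$, $\alpha$, the vectors $a_pT$ and the matrix $BT$. The number $\alpha$ comes from the explicit Chinese remainder formula, with inverses modulo each $p$ looked up in a table. By (T), a round has constant depth and size $y^{O(1)}$. The same holds for steps 1 and 4.

Step 3 runs the algorithms of Gauss and Euclid on numbers of $O(\log^2y)$ bits, for all blocks in parallel. Its depth is $(\log y)^{O(1)}$. The total depth is therefore $O(R)=O(y/(t\log y))$. The choices $t=\lfloor\log y/\log\log y\rfloor$ and $t=3$ give the following.

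**Lemma 4.** *For large $y$ there is a modulus $M$ with $\log M=\Theta(y)$ for which the following holds. In expected time $y^{O(1)}$ one can construct $M$ and a threshold circuit of size $y^{O(1)}$ and depth $O(y\log\log y/\log^2y)$ which, with probability at least $1/2$, solves PA with modulus $M$ for all $x$. If depth $O(y/\log y)$ is allowed, a modulus and a correct circuit can be constructed deterministically in time $y^{O(1)}$.*

### 2.3 Evaluating a Circuit with Remainders

A fixed polynomial can be evaluated on a bounded range of integers with a constant number of operations. This observation goes back to Mansour, Schieber and Tiwari and to Bshouty; see [14, Section 2.1]. Tabulating an arbitrary function in this way takes a degree exponential in the length of the argument. We show that polynomial degree suffices to look up many residues at once and add the results.

**Lemma 5.** *Let $p_1,\dots,p_\ell$ be distinct primes, let $L\geqslant 2$ be coprime to all of them, and let $Z\geqslant2$. Let tables $\varphi_j:\{0,\dots,p_j-1\}\to\{0,\dots,L-1\}$ be given. In time polynomial in $\max_jp_j$, $\log L$ and $\log Z$, one can compute integers $C$, $X$ and $Q$ such that*
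$$\Big(\big(C\bmod(X-z)\big)\bmod Q\Big)\bmod L=\Big(\sum_j\varphi_j(z\bmod p_j)\Big)\bmod L$$
*for all integers $0\leqslant z\leqslant Z$.*

*Proof.* Let $e$ be the least integer with $2^e>\ell L$. Put $Q=\prod_jp_j^e$ and $Q_j=Q/p_j^e$. Since $Q_j$ is invertible modulo $L$, there are integers $0\leqslant\psi_j(r)<L$ with $\psi_j(r)Q_j\equiv\varphi_j(r)\pmod L$. The number
$$F(z)=\sum_j\psi_j(z\bmod p_j)\,Q_j$$
is congruent to the desired sum modulo $L$. It also satisfies $0\leqslant F(z)\leqslant\ell LQ/2^e<Q$.

Consider the polynomials
$$\chi_{j,r}(z)=\big(1-(z-r)^{e(p_j-1)}\big)^e .$$
If $z\equiv r\pmod{p_j}$, then $\chi_{j,r}(z)\equiv1\pmod{p_j^e}$. Otherwise the expression in the outer parentheses is divisible by $p_j$, by Fermat's theorem, and so $\chi_{j,r}(z)\equiv0\pmod{p_j^e}$.

Let $f$ be the polynomial $\sum_{j,r}\psi_j(r)Q_j\chi_{j,r}$ with its coefficients reduced into $\{0,\dots,Q-1\}$. Then $f(z)\bmod Q=F(z)$ for every integer $z$.

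Put $X=Z+f(Z)+1$ and $C=f(X)$. For $0\leqslant z\leqslant Z$ we have $C\equiv f(z)\pmod{X-z}$ and $0\leqslant f(z)<X-z$. Hence $C\bmod(X-z)=f(z)$, which proves the identity. The degree of $f$ is at most $e^2\max_jp_j$, so all these numbers can be computed in polynomial time. □

*Proof of Theorem 2.* Let the input be an integer $z_0$ with $\ell$ bits. It is determined by its residues modulo the first $\ell$ odd primes. By (T), its bits can be computed in constant depth from the indicator bits $[z_0\equiv r\pmod p]$ for these primes. We place this computation in front of the circuit and regard the indicators as layer $0$.

By inserting identity gates, we ensure that every wire joins consecutive layers and that the last layer consists of the output bits. The new circuit has depth $O(\tau)$ and size $\sigma'=\sigma^{O(1)}$.

Give each gate $g$ its own prime $p_g>2\sigma'$, polynomially bounded and different from the input primes. For $i\geqslant1$, let $L_i$ be the product of the primes of layer $i$. We represent layer $i$ by the integer $0\leqslant z_i<L_i$ that is congruent modulo each $p_g$ to the weighted sum entering $g$. This sum lies in $[-\sigma',\sigma']$, so the output bit of $g$ is a function of $z_i\bmod p_g$.

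For a node $g$ of layer $i$, let $0\leqslant\omega_g<L_{i+1}$ be congruent modulo $p_{g'}$ to the weight of the wire from $g$ to $g'$, for every gate $g'$ of layer $i+1$. A missing wire has weight $0$. Then
$$z_{i+1}=\Big(\sum_{g\text{ in layer }i}\operatorname{output}(g)\,\omega_g\Big)\bmod L_{i+1}.$$
Each summand depends on a single residue of $z_i$, also when $i=0$. By Lemma 5, we obtain $z_{i+1}$ from $z_i$ with one subtraction and three remainders.

A last application of Lemma 5 assembles the output. Here $L$ is a sufficiently large power of two, and the $j$-th output gate contributes its bit times $2^j$. All constants depend only on the circuit and are computed in advance. □

#### Completing the proof

An upper bound for $s$ that is correct up to a constant factor is found with $O(m+\log s)$ operations, by repeated squaring. Choose $y=\Theta(s^\eta)$, where the constant $\eta>0$ is small enough for the following to hold. Constructing the circuit of Lemma 4 and preprocessing it by Theorem 2 take expected time $O(\sqrt s)$, and its evaluation uses numbers of size $O(\sqrt s)$. One call of PA then costs $O(y\log\log y/\log^2y)$ operations.

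Every answer of the circuit is checked with $O(1)$ operations. We test that both vectors lie in $\Lambda(x,M)$, that their determinant is $\pm M$, and that the first is short enough. If the check fails, we construct a new circuit and repeat the call. Each new circuit is correct on all inputs with probability at least $1/2$. The expected number of constructions in the whole run is thus at most two, and no wrong answer is ever used.

Lemma 2 with $k=\Theta(y)$ now solves (1) with an expected number of
$$O\Big(m\log s+\frac sy\cdot\frac{y\log\log y}{\log^2y}\Big)=O\Big(m\log s+\frac{s\log\log s}{\log^2s}\Big) \tag{11}$$
operations. The deterministic circuit gives $O(m\log s+s/\log s)$ in the same way.

It remains to remove the factor $\log s$ from the first term of (11). We keep the bounding box in every subproblem. We also replace $d$ by $J^nd+(J^{n-1},\dots,J,1)^T$, where the integer $J$ exceeds twice the side length of the box and has size $O(s)$. This breaks ties lexicographically, so every feasible subproblem has a unique optimum.

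Under these conditions, the top level of Clarkson's recursive algorithm [5] solves the program with an expected $O(m)$ operations and an expected $O(1)$ subproblems, each having $O(\sqrt m)$ constraints. We solve the subproblems by (11). Since $\sqrt m\log s\leqslant m+\log^2s$, Theorem 1 follows. □

Using Lemma 1 in place of Lemma 2 gives the bounds for LLL reduction stated in the introduction. The extended gcd of $a$ and $b$ is obtained from the integer program $\min\{ax_1+bx_2\mid ax_1+bx_2\geqslant1,\ x\in\mathbb Z^2\}$.

## 3 Proof of Theorem 3

Statement (b) is a special case of (a). In what follows we may assume $\varepsilon\leqslant1/2$.

Suppose that (b) holds. Let $k=\Theta(\sqrt s)$ be even and put $M=2^k$. We solve PA with two integer programs, each with two variables and four inequalities. The first is
$$\min\{q\mid 1\leqslant q\leqslant\sqrt M,\ \ |qx-pM|\leqslant\sqrt M,\ \ p,q\in\mathbb Z\}.$$
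It is feasible by Minkowski's theorem, and minimality forces $\gcd(p,q)=1$. The second finds integers $p',q'$ with $qp'-pq'=1$ and $0\leqslant q'\leqslant q$. The vectors $(q,qx-pM)$ and $(q',q'x-p'M)$ solve PA, at a cost of $O(k^{1-\varepsilon})$ operations.

By Lemma 1, a planar basis of size $s$ can then be reduced with $O(sk^{-\varepsilon}+k)=O(s^{1-\varepsilon/2})$ operations on numbers of size $O(s)$. Unroll this computation into a circuit, representing the memory by the list of all earlier writes. Each instruction, including a search in this list, has a polynomial-time constructible circuit of fan-in two and depth $O(\log^2s)$. The total depth is $O(s^{1-\varepsilon/3})$, so (c) holds.

Suppose that (c) holds. Let $M=2^k$ for an integer $k=\Theta(s^\eta)$. The lattice $\Lambda(x,M)$ has the basis $(1,x),(0,M)$. The first vector of an LLL-reduced basis has length at most $2^{1/4}\sqrt M$, so the circuits of (c) solve PA.

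For small $\eta>0$, constructing such a circuit and preprocessing it by Theorem 2 take time $O(\sqrt s)$. Each call of PA then costs $O(k^{1-\varepsilon})$ operations on numbers of size $O(s)$. For fixed $n$ and $m$, Lemma 2 solves (1) with $O(s^{1-\eta\varepsilon})$ operations. Since $\eta$ depends on neither $n$ nor $m$, this is (a). □
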